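\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}

\begin{document}

\title{The Cost of Missing Acknowledgements in Quantized Estimation of Noise-Free Systems Under DoS Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic quantizers that resist Denial-of-Service (DoS) attacks usually rely on acknowledgements, which are either sent explicitly or inferred from the response of the controlled plant.
This note asks how much resilience is lost in remote estimation, where neither may be available.
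We treat noise-free plants that are linear, or nonlinear on a compact invariant set, and attacks whose frequency and duration are constrained only over intervals starting at time zero.
Let $h\in(0,1)$ be the ratio of the entropy of the plant to the data rate.
With acknowledgements, the critical fraction of lost packets is $1-h$.
We prove that without them it is exactly $1-h+h\ln h$.
The quantizer that achieves every smaller fraction uses shared random numbers hidden from the attacker, which are unnecessary if packets are long enough.
The threshold stays the same with $o(\log t)$ prescheduled acknowledgements up to time $t$.
It is also the limiting threshold under perfect acknowledgements as the number of separately attacked decoders grows.
\end{abstract}

\section{Introduction}

Sensors and controllers increasingly exchange data over networks that an adversary can jam.
A widely used description of such Denial-of-Service (DoS) attacks is due to \cite{DePersis}, where their frequency and duration are bounded over every time interval.
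Kato, Cetinkaya, and Ishii \cite{Kato} impose these bounds only over the intervals $[0,t]$.
The attacker may then save its resources and spend them later, so that outages have no maximal length.
The danger of this strategy in the presence of disturbances was pointed out in \cite{Cetinkaya}.

Networks also limit the data rate.
Over a reliable channel, the critical rate for estimating the state of a plant is its topological entropy \cite{Tatikonda,Savkin,Pogromsky}.
For linear plants under DoS attacks, the sufficient rates in \cite{Feng} equal the attack-free ones divided by the fraction of delivered packets.
Output feedback was treated in \cite{Wakaiki}, and nonlinear plants in \cite{Kato,Shi}.
The quantizer of \cite{Kato}, which builds on \cite{Liberzon}, shrinks its range after a delivery and enlarges it after a loss.
Its encoder is told of every loss by an acknowledgement that cannot be attacked, an assumption that the authors themselves call unrealistic.

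In a feedback loop, the plant can carry this information back, because the encoder sees the effect of the input \cite{Sahai,Ishii,Liu}.
This is impossible when the decoder monitors or follows a plant on which it does not act.
Existing results suggest that little is lost even then.
Over memoryless channels, a noise-free plant can be observed without feedback whenever its entropy is below the Shannon capacity \cite{Matveev,Kawan}.
For linear plants and worst-case finite-state erasure channels, the gap between the conditions in \cite{Saberi} vanishes as the packets become long.
However, none of these channels can save up losses indefinitely.

We therefore ask how strong an attack of the class in \cite{Kato} a quantizer can tolerate when its encoder learns nothing about the losses.
Let $h\in(0,1)$ be the entropy of the plant divided by the data rate, and let $\rho$ be the allowed average fraction of lost packets.
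We consider noise-free plants that are linear or evolve in a compact invariant set, and quantizers that may use a secret random seed.
For these, we show that the critical value of $\rho$ drops from $1-h$ to
\begin{align}
  \Psi(h) := 1-h+h\ln h. \label{eq:Psi}
\end{align}
Hence, weak attacks call for a relative increase in data rate of about $\sqrt{2\rho}$ instead of $\rho$, and the ratio of the two critical rates diverges as $\rho\to1$.
We further show that on the order of $\log t$ prescheduled acknowledgements by time $t$ are necessary and sufficient to tolerate a level between the two thresholds.
Even perfect acknowledgements fail at such a level if there are enough separately attacked decoders.
These impossibility results concern estimation and do not apply to the stabilizing loop of \cite{Kato}.

The proofs draw on coding theory.
Separate codes for data with different deadlines were analyzed in \cite{Tekin1,Tekin2,Leong} for a fixed number of erasures and for window and burst constraints.
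Decoding a growing prefix of a stream under a bounded fraction of corruptions was studied in \cite{Franklin}, at an unspecified constant rate.
Our allocation of the channel resembles harmonic broadcasting \cite{Juhn}, and our converse adapts the iterated subset-entropy argument of priority encoding and multilevel diversity coding \cite{Albanese,Yeung}.
The new ingredient is a family of attacks for which that argument matches the code exactly.

Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:quantizer} constructs the quantizer.
The thresholds are established in Section~\ref{sec:main} and evaluated for an example in Section~\ref{sec:example}.
Section~\ref{sec:conclusion} closes the note, and the lemmas are proved in the appendices.

We write $\Z_+$ for the nonnegative integers, $\|\cdot\|$ for the $\infty$-norm, and $|\cdot|$ for the length of a union of intervals.
Probability, expectation, and Shannon entropy are denoted by $\Prb$, $\Ex$, and $\Ent$.

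\section{Problem Formulation}
\label{sec:problem}

This section specifies the plant, the channel, and the attacks, and then defines resilience.

\subsection{Networked Estimation System}

The plant is
\begin{align}
  \dot{x}(t)=f(x(t)),\quad x(0)=x_0\in\mathcal{X}\subset\R^n, \label{eq:plant}
\end{align}
where $f$ and $\mathcal{X}$ are known at both ends of the channel.
It is sampled at $t_k:=kT$, $k\in\Z_+$, and we put $x_k:=x(t_k)$.

\begin{assumption}\label{as:plant}
One of the following holds.
\begin{itemize}
\item[(N)] The map $f$ is locally Lipschitz, and $\mathcal{X}$ is nonempty, compact, and forward invariant.
\item[(L)] We have $f(x)=Ax$, and $\mathcal{X}$ is a closed cube with nonempty interior.
\end{itemize}
\end{assumption}

Let $H$ be the entropy of the plant in bits per unit time.
In case (N), this means that $HT$ is the topological entropy of the map $x_k\mapsto x_{k+1}$ on $\mathcal{X}$.
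In case (L), $H:=\log_2\e\sum_i\max\{\operatorname{Re}\lambda_i,0\}$, where $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $A$.

\subsection{Data Rate Limitation}

At time $t_k$, the encoder sends a packet $X_k$ from an alphabet $\mathcal{M}$ of $Q\ge2$ symbols.
The data rate is thus $R:=(\log_2Q)/T$.

\begin{assumption}\label{as:rate}
The ratio $h:=H/R$ lies in $(0,1)$.
\end{assumption}

We take Shannon entropies to base $Q$.
A packet then has entropy at most one, and $h$ is the entropy of the plant per sample.

\subsection{Averagely Constrained DoS Attacks}

An attack is a sequence of closed intervals in $[0,\infty)$, possibly of length zero.
If $t_k$ lies in one of them, then $X_k$ is lost and $\theta_k:=1$; otherwise, $\theta_k:=0$.
Let $N(t)$ count the intervals that start in $[0,t]$, and let $\mathcal{A}(t)$ be the part of $[0,t]$ that they cover.
We fix $\rho_F>0$ and $\rho_D\in[0,1)$ and adopt the model of \cite{Kato}.

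\begin{assumption}[DoS frequency and duration]\label{as:dos}
For some $\kappa_F,\kappa_D\ge0$ and all $t\ge0$,
\begin{align*}
  N(t)\le\kappa_F+\rho_Ft,\qquad |\mathcal{A}(t)|\le\kappa_D+\rho_Dt.
\end{align*}
\end{assumption}

We exclude $\rho_F=0$, for which the attack eventually stops.
Define
\begin{align*}
  \rho:=\rho_D+\rho_FT,\qquad \kappa:=\kappa_F+\kappa_D/T.
\end{align*}
An interval of length $\tau$ contains at most $1+\tau/T$ sampling instants, and hence
\begin{align}
  \theta_0+\dots+\theta_k\le\kappa+\rho k. \label{eq:loss}
\end{align}
We call an attack \emph{windowed} if, in addition, there is $\kappa'$ such that any $\ell$ consecutive packets include at most $\kappa'+\rho\ell$ lost ones.
The attacks of \cite{DePersis} have this property.

\subsection{Quantizers and Resilience}

Acknowledgements are described by a fixed set $\mathcal{K}\subset\Z_+$.
For $k\in\mathcal{K}$, the encoder learns all of $\theta_0,\dots,\theta_{k-1}$ before it sends $X_k$.
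Perfect acknowledgements correspond to $\mathcal{K}=\Z_+$, and their absence to $\mathcal{K}=\emptyset$.

A \emph{quantizer} consists of an encoder and a decoder, which may share a random seed.
The packet $X_k$ is a measurable function of $x_0,\dots,x_k$, the seed, and the acknowledgements so far.
The decoder outputs a center $\xi_k\in\R^n$ and a radius $E_k\ge0$.
These are measurable functions of the seed, $\theta_0,\dots,\theta_k$, and the packets delivered up to $t_k$.
Memory and computation are not restricted.
The attack may be chosen with knowledge of the quantizer and of $x_0$, but not of the seed.

\begin{definition}
A quantizer is \emph{resilient} if, under every attack satisfying Assumption~\ref{as:dos}, the following hold:
\begin{enumerate}
\item It never saturates, i.e., $\|x_k-\xi_k\|\le E_k$ for all $k$ and all $x_0\in\mathcal{X}$.
\item With probability one, $E_k\to0$ uniformly in $x_0$.
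\end{enumerate}
A quantizer is \emph{defeated} if there are $x_0\in\mathcal{X}$ and an attack satisfying Assumption~\ref{as:dos} with $\kappa_F=\kappa_D=0$ such that $\|x_k-\xi_k\|\not\to0$ with positive probability.
\end{definition}

Clearly, a defeated quantizer is not resilient.

\section{Quantization Without Acknowledgements}
\label{sec:quantizer}

We first turn the trajectory into a stream of symbols that does not depend on the losses.
We then protect this stream by overlapping erasure codes.

\subsection{Progressive Description of the Trajectory}

The next lemma is a form of the data rate theorem for reliable channels \cite{Tatikonda,Savkin}.

\begin{lemma}\label{lem:description}
For every $a>h$, there are measurable functions $s_1,s_2,\ldots\colon\mathcal{X}\to\mathcal{M}$ and numbers $e_k\to0$ such that the symbols $s_i(x_0)$, $i\le ak$, determine a point within distance $e_k$ of $x_k$.
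In case (L), $e_k$ decays exponentially.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:description}.
\end{IEEEproof}

\subsection{Encoding/Decoding Scheme}

Identify $\mathcal{M}$ with a product of prime fields, one for each prime factor of $Q$ counted with multiplicity.
Consider $r$ linear combinations of $s\le r$ symbols, with independent uniform coefficients.
Over a field with $p$ elements, a given nonzero vector is annihilated by all of them with probability $p^{-r}$.
By the union bound, the combinations define an injective map except with probability at most
\begin{align}
  2^{s-r}\log_2Q. \label{eq:rank}
\end{align}

Take parameters $a>h$, $\gamma>1$, $\varepsilon>0$, and an integer $m\ge1$, and put $\beta:=a(\gamma-1)$.
For $j\ge1$, \emph{layer} $j$ consists of the symbols $s_i$ with
\begin{align*}
  a\gamma^j<i\le a\gamma^{j+1}\quad\text{or}\quad i\le\varepsilon\gamma^j.
\end{align*}
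The second group allows the decoder to recover from the loss of early layers.
Layer $j$ is sent during the \emph{window}
\begin{align*}
  \mathcal{W}_j:=\{k\in\Z_+:\gamma^{j-m}\le k<\gamma^j\}.
\end{align*}
Each $k\ge1$ belongs to exactly $m$ windows.
The encoder selects one of them uniformly at random and sends a random linear combination of the symbols in the corresponding layer.
All these choices are independent and are taken from the seed.

The decoder accepts a layer once the received equations determine it uniquely.
If it holds $s_i$ for all $i\le ak$ at time $t_k$, it outputs the point given by Lemma~\ref{lem:description} and sets $E_k:=e_k$.
Otherwise, it sets $\xi_k:=0$ and $E_k:=\max_{x_0\in\mathcal{X}}\|x_k\|$.
Since accepted symbols are always correct, saturation cannot occur.

\begin{lemma}\label{lem:layers}
Suppose that an attack lets at least $m(\beta+4\varepsilon)\gamma^j$ packets of $\mathcal{W}_j$ through for every $j\ge j_1$, where $j_1\ge1$.
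Then, with probability one, $E_k=e_k$ from some time on, and this time does not depend on $x_0$.
If $Q\ge2^{1/\varepsilon}$, the scheme has a seedless version that never saturates and gives $E_k=e_k$ for all $k\ge C\gamma^{j_1}$, where $C$ depends only on $a$, $\gamma$, and $\varepsilon$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:layers}.
\end{IEEEproof}

\section{Main Results}
\label{sec:main}

We now show that the function $\Psi$ in \eqref{eq:Psi} separates the tolerable attack levels from the intolerable ones.
Afterwards, we examine when acknowledgements help.

\subsection{Sufficient Condition for Resilience}

\begin{theorem}\label{thm:sufficient}
Let Assumptions~\ref{as:plant}--\ref{as:dos} hold, and let $\mathcal{K}=\emptyset$.
If
\begin{align}
  \rho<1-h+h\ln h, \label{eq:sufficient}
\end{align}
then a resilient quantizer exists.
If, moreover, $Q$ exceeds a constant that depends only on $h$ and $\rho$, then no seed is needed.
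\end{theorem}

\begin{IEEEproof}
Put $\gamma:=h^{-1/m}$, so that $m(\gamma-1)\to\ln(1/h)$ as $m\to\infty$.
Condition \eqref{eq:sufficient} reads $h\ln(1/h)<1-h-\rho$.
We can thus choose $m$, $a>h$, and $\varepsilon>0$, depending only on $h$ and $\rho$, such that
\begin{align}
  \Delta:=1-h-\rho-m(\beta+4\varepsilon)>0. \label{eq:margin}
\end{align}
The window $\mathcal{W}_j$ consists of the integers in $[h\gamma^j,\gamma^j)$.
By \eqref{eq:loss}, at least $(1-h-\rho)\gamma^j-\kappa-1$ of its packets are delivered.
This is at least $m(\beta+4\varepsilon)\gamma^j$ whenever $\gamma^j\ge(\kappa+1)/\Delta$.
Both claims now follow from Lemma~\ref{lem:layers}.
\end{IEEEproof}

The design does not use $\kappa_F$ or $\kappa_D$.
In the seedless version, these constants affect only a transient of $O(1+\kappa)$ samples.

\begin{remark}\label{rem:Lipschitz}
Theorem~\ref{thm:sufficient} has a counterpart in the parameters of \cite{Kato}.
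Let $f$ be globally Lipschitz with constant $L>0$, let $\mathcal{X}$ be a cube, and let $Q=M^n$ with $M>\Lambda:=\e^{LT}$.
Lemma~\ref{lem:description} then holds with $\bar h:=\ln\Lambda/\ln M$ in place of $h$ and with exponential decay; see Appendix~\ref{app:description}.
Hence, $\rho<\Psi(\bar h)$ suffices without acknowledgements.
Theorem~\ref{thm:necessary} below, applied to $f(x)=Lx$, shows that this bound is sharp over the class.
In comparison, the acknowledged radius update of \cite{Kato}, with factors $\Lambda/M$ and $\Lambda$, converges for $\rho<1-\bar h$.
\end{remark}

\subsection{Construction of Attack Patterns}

The worst attacks start gently and intensify.
To cause a failure near sample $k$, they let a packet of index $s\le k$ through with a frequency of about $\min\{1,hk/s\}$.
This costs
\begin{align}
  \int_0^k\max\{0,1-hk/s\}\,\mathrm{d}s=\Psi(h)k \label{eq:integral}
\end{align}
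losses.
The encoder does not know $k$ and has to prepare for all its values at once.

To make this precise, suppose that $\rho>\Psi(h)$.
By continuity, there are rational numbers $c\in(0,h)$ and $\gamma>1$ with
\begin{align*}
  \rho_1:=\gamma\Psi(c/\gamma)<\rho.
\end{align*}
Put $h':=(c+h)/2$, and take an integer $J$ such that
\begin{align}
  J(1-1/\gamma)(h'-c)>2. \label{eq:J}
\end{align}
For $1\le i\le j\le J$, let $p_{j,i}:=\min\{1,c\gamma^{j-i}\}$, and let $D$ be a common denominator of these numbers.

Given a positive integer $b$, put $k_j:=b\gamma^j$ for $0\le j\le J$.
We call $b$ a \emph{scale} if all $k_j$ are integer multiples of $D$.
There is an integer $b_*$ whose positive multiples are all scales.
For a scale $b$, divide the integers of each block $I_i:=[k_{i-1},k_i)$ into $D$ consecutive pieces of equal size.
A \emph{pattern of type $j$} selects $Dp_{j,i}$ pieces in $I_i$ for every $i\le j$.
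It destroys the packets in the unselected pieces of $I_1,\dots,I_j$, and no others.
The number $N_0$ of patterns of types $1,\dots,J$ depends only on $h$ and $\rho$.

\begin{lemma}\label{lem:admissible}
The following statements hold.
\begin{enumerate}
\item For any attack parameters with $\rho_F>0$ and any $\rho_2\in(0,\rho)$, there is $\sigma>0$ with the following property.
Suppose that, for all $k$, a set $\mathcal{L}\subset\Z_+$ has at most $\rho_2k$ elements in $[0,k]$, and that these form at most $\sigma k$ runs of consecutive integers.
Then $\mathcal{L}$ is the set of losses of an attack satisfying Assumption~\ref{as:dos} with $\kappa_F=\kappa_D=0$.
\item Every infinite set of scales contains a sequence $b_1,b_2,\ldots$ with $b_{l+1}>\gamma^Jb_l$ such that, for any patterns $P_1,P_2,\ldots$, applying $P_l$ at scale $b_l$ for all $l$ gives the set of losses of such an attack.
\end{enumerate}
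\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:admissible}.
\end{IEEEproof}

Next, we quantify the information contained in accurate estimates.
As in \cite{Kawan}, the nonlinear case rests on the variational principle.

\begin{lemma}\label{lem:information}
For any $h'\in(0,h)$, $\delta>0$, and $J\ge1$, there are a distribution $\mu$ of $x_0$ on $\mathcal{X}$ and constants $\epsilon_0,\eta,b_0>0$ with the following property.
For all integers $b_0\le k_0<\dots<k_J$, there are finite-valued functions $W_1,\dots,W_J$ of $x_0$, each determined by the next, such that
\begin{align}
  \Ent(W_j)\ge h'(k_j-k_0). \label{eq:W1}
\end{align}
Moreover, if a finite-valued random variable $Y$ determines estimates $\xi_k$ with
\begin{align}
  \Prb(\|x_k-\xi_k\|>\epsilon_0)\le\eta,\quad k_0\le k<k_j, \label{eq:accurate}
\end{align}
then
\begin{align}
  \Ent(W_j\mid Y)\le\delta k_j. \label{eq:W2}
\end{align}
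\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:information}.
\end{IEEEproof}

We apply this lemma with $h'$ and $J$ from \eqref{eq:J} and with $\delta:=1/J$.
The central step is that no single sequence of packets can serve all the patterns.

\begin{lemma}\label{lem:key}
Let $b\ge b_0$ be a scale, let $x_0$ have distribution $\mu$, and let $X_k\in\mathcal{M}$, $k<k_J$, be measurable functions of $x_0$.
For each pattern, of type $j$ say, let estimates $\xi_k$, $k_0\le k<k_j$, be given as functions of the packets of index below $k_j$ that the pattern does not destroy.
Then \eqref{eq:accurate} fails for at least one pattern.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:key}.
\end{IEEEproof}

\subsection{Necessary Condition for Resilience}

\begin{theorem}\label{thm:necessary}
Let Assumptions~\ref{as:plant}--\ref{as:dos} hold, and suppose that
\begin{align}
  \rho>1-h+h\ln h. \label{eq:necessary}
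\end{align}
There is $\Gamma>1$, depending only on $h$ and $\rho$, such that every quantizer is defeated if $\mathcal{K}\cap[k,\Gamma k]=\emptyset$ for infinitely many $k\in\Z_+$.
This applies in particular if $\mathcal{K}$ is empty or has $o(\log k)$ elements in $[0,k]$.
\end{theorem}

\begin{IEEEproof}
Put $\Gamma:=2\gamma^J$.
For $k\ge b_*$, the interval $[k,2k]$ contains a scale.
Hence, there are infinitely many scales $b$ with $\mathcal{K}\cap[b,\gamma^Jb]=\emptyset$.
Choose $b_1,b_2,\ldots$ among them by Lemma~\ref{lem:admissible}.

Assume that some quantizer is not defeated.
Draw $x_0$ from $\mu$ and the patterns $P_1,P_2,\ldots$ uniformly, independently of each other and of the seed.
Every resulting attack satisfies Assumption~\ref{as:dos} with $\kappa_F=\kappa_D=0$.
By Fubini's theorem, we can fix a value of the seed for which $\|x_k-\xi_k\|\to0$ almost surely.

Let $B_l$ be the event that $\|x_k-\xi_k\|>\epsilon_0$ for some $k\in[b_l,\gamma^Jb_l)$.
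Then $\Prb(B_l)\to0$.
Take $l$ with $b_l\ge b_0$ and $\Prb(B_l)\le\eta/N_0$.
By averaging, we can also fix $P_1,\dots,P_{l-1}$ so that the conditional probability of $B_l$ is at most $\eta/N_0$.
Given any one of the $N_0$ values of $P_l$, this probability is then at most $\eta$.

All losses before $b_l$ are now fixed, and no acknowledgement arrives in $[b_l,\gamma^Jb_l]$.
Therefore, the packets of index below $\gamma^Jb_l$ are functions of $x_0$ that do not depend on $P_l$.
Yet \eqref{eq:accurate} holds at scale $b_l$ for every pattern, which contradicts Lemma~\ref{lem:key}.

Finally, if $\mathcal{K}$ meets $[k,\Gamma k]$ for all large $k$, then its number of elements in $[0,k]$ is eventually at least a positive multiple of $\log k$.
This proves the last claim.
\end{IEEEproof}

The argument uses finitely many patterns, so they can also be played simultaneously on different links.
Suppose that the encoder broadcasts each packet to several decoders, which do not communicate with one another.
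Each link has its own attack subject to Assumption~\ref{as:dos}.
Such a system is called defeated if, for some $x_0$ and some attacks with $\kappa_F=\kappa_D=0$, the error of some decoder fails to vanish with positive probability.

\begin{theorem}\label{thm:broadcast}
Let Assumptions~\ref{as:plant}--\ref{as:dos} hold.
Under \eqref{eq:sufficient}, one encoder is resilient on any finite number of links without acknowledgements.
Under \eqref{eq:necessary}, every system with at least $N_0=N_0(h,\rho)$ decoders is defeated, even with perfect acknowledgements from all of them.
\end{theorem}

\begin{IEEEproof}
The first claim is Theorem~\ref{thm:sufficient} applied to each link.
For the second, take scales $b_l$ from Lemma~\ref{lem:admissible} and assign a different decoder to each pattern $P$.
Attack its link with $P_l=P$ for all $l$, and leave any remaining links alone.

Assume that the system is not defeated.
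Draw $x_0$ from $\mu$, and fix a seed for which all errors vanish almost surely.
Since the attacks are fixed, so are the acknowledgements, and the packets are functions of $x_0$.
For large $l$, the decoder assigned to each pattern satisfies \eqref{eq:accurate} at scale $b_l$.
This contradicts Lemma~\ref{lem:key}.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:broadcast} also gives the threshold for synchronizing arbitrarily many followers to a linear leader.
Let each follower obey $\dot y=Ay+Bu$ with $(A,B)$ stabilizable, measure its own state, and hear only the leader's broadcast.
Under \eqref{eq:sufficient}, the input $u(t)=K(y(t)-\e^{A(t-t_k)}\xi_k)$ on $[t_k,t_{k+1})$, with $A+BK$ Hurwitz, yields $y-x\to0$ almost surely.
Conversely, for fixed $y(0)$, the state $y(t_k)$ is itself an estimate of $x_k$.
Under \eqref{eq:necessary}, synchronization of $N_0$ followers therefore cannot be guaranteed, even if the encoder observes their states.
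\end{remark}

\subsection{Recovery of the Threshold $1-h$}

For a single decoder, the term $h\ln h$ arises only when rare acknowledgements are combined with an attacker that can save its resources.
The value $1-h$ is familiar from \cite{Feng,Saberi}, and we verify it here so that both thresholds refer to the same problem.

\begin{theorem}\label{thm:ack}
Let Assumptions~\ref{as:plant}--\ref{as:dos} hold.
\begin{enumerate}
\item If $\rho<1-h$, there is $\zeta>0$ such that a resilient quantizer exists for $\mathcal{K}=\{\lceil(1+\zeta)^i\rceil:i\in\Z_+\}$.
\item If $\rho<1-h$ and $\mathcal{K}=\emptyset$, there is a quantizer that is resilient against all windowed attacks.
\item If $\rho>1-h$, every quantizer is defeated by a windowed attack, even for $\mathcal{K}=\Z_+$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For 1) and 2), choose $a>h$ and $\gamma>1$ with $a\gamma<1-\rho$.

1) Take $\zeta$ so small that $\zeta':=\zeta\gamma/(\gamma-1)$ satisfies $a\gamma+\zeta'<1-\rho$.
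Let group $0$ consist of the symbols $s_i$ with $i\le a\gamma$, and group $j\ge1$ of those with $a\gamma^j<i\le a\gamma^{j+1}$.
The encoder sends fresh random linear combinations of the first group not yet known to be decoded.
It can determine this group from the seed and the acknowledgements.
The decoder forms $\xi_k$ and $E_k$ as in Section~\ref{sec:quantizer}.

Let $u_j$ be the number of packets spent on groups $0,\dots,j$; it does not depend on $x_0$.
By \eqref{eq:rank} and the Borel--Cantelli lemma, almost surely all $u_j$ are finite, and the number of deliveries needed for group $j$ exceeds its size by $O(j)$.
If the last of these deliveries has index $k$, the next acknowledgement has index at most $(1+\zeta)k+1$.
Hence, at most $\zeta u_j$ further packets are spent on that group.
Counting deliveries with \eqref{eq:loss}, we obtain
\begin{align}
  (1-\rho)u_j\le a\gamma^{j+1}+O(j^2)+\zeta\sum_{i\le j}u_i. \label{eq:u}
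\end{align}
The last term is at most $\zeta'\gamma^j\max_{i\le j}u_i\gamma^{-i}$.
Since $\zeta'<1-\rho$, the sequence $u_j\gamma^{-j}$ is bounded.
By \eqref{eq:u} again, its upper limit $U$ satisfies $(1-\rho)U\le a\gamma+\zeta'U$, so that $U<1$.
For large $j$, groups $0,\dots,j$ are thus decoded before index $\gamma^j$, and $E_k=e_k$ for $\gamma^j\le k<\gamma^{j+1}$.

2) Use the scheme of Section~\ref{sec:quantizer} with $m=1$.
At least $(1-\rho)(1-1/\gamma)\gamma^j-\kappa'-1$ packets of $\mathcal{W}_j$ are delivered.
As $\beta<(1-\rho)(1-1/\gamma)$, Lemma~\ref{lem:layers} applies for small $\varepsilon$.

3) Take a rational $\rho_2$ with $1-h<\rho_2<\min\{\rho,1\}$ and an integer $q$ with $\rho_2q\in\Z_+$.
Divide the positive integers into periods of length $q$, and destroy the last $\rho_2q$ packets of each period.
In $[0,k]$, there are at most $\rho_2k$ losses, forming at most $k/((1-\rho_2)q)$ runs.
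For large $q$, part~1) of Lemma~\ref{lem:admissible} realizes these losses by an attack, which is windowed by periodicity.

Suppose that this attack does not defeat the quantizer.
Apply Lemma~\ref{lem:information} with $J=1$ and $h'-\delta>1-\rho_2$, and fix a seed for which the error vanishes $\mu$-almost surely.
Then \eqref{eq:accurate} holds for some large $k_0$ and all $k_1$.
Let $Y$ consist of the delivered packets of index below $k_1$.
We obtain
\begin{align*}
  h'(k_1-k_0)\le\Ent(Y)+\delta k_1\le(1-\rho_2+\delta)k_1+q+1,
\end{align*}
which is false for large $k_1$.
\end{IEEEproof}

\begin{remark}
For $\rho\in(0,1)$, let $h_*\in(0,1)$ solve $\Psi(h_*)=\rho$.
The critical data rate is $H/(1-\rho)$ with acknowledgements and $H/h_*$ without them.
Their ratio is $1+\ln(1/h_*)$, which diverges as $\rho\to1$.
Since $\Psi(1-z)=z^2/2+O(z^3)$, we also have $1/h_*=1+\sqrt{2\rho}+O(\rho)$ as $\rho\to0$.
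Unlike the gap in \cite{Saberi}, this loss persists for arbitrarily long packets.
\end{remark}

\section{Numerical Example}
\label{sec:example}

We evaluate the thresholds for the values $n=2$, $L=10$, $T=0.1$, and $M=6$ used in \cite{Kato}.
Consider the class of plants in Remark~\ref{rem:Lipschitz}, whose worst case is attained by $\dot x=10x$.
Here, $\bar h=1/\ln6\approx0.558$.
The critical loss fraction is about $0.442$ with acknowledgements and about $0.116$ without them.
For $\rho=0.1$, eight overlapping layers suffice.
Indeed, $m=8$ gives $\gamma\approx1.0756$ and $m\bar h(\gamma-1)\approx0.338$, while $1-\bar h-\rho\approx0.342$, so \eqref{eq:margin} can be met.

Now let $\rho_D=0.2$ and $\rho_F=0.5$, so that $\rho=0.25$.
With acknowledgements, the smallest sufficient number of levels per coordinate is $M=4$.
Without them it is $M=14$, because $\Psi(1/\ln13)\approx0.243$ and $\Psi(1/\ln14)\approx0.253$.

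\section{Conclusion}
\label{sec:conclusion}

For noise-free plants that are linear or confined to a compact invariant set, we have shown that the critical level of averagely constrained DoS attacks for quantized estimation is $1-h+h\ln h$ when the two ends share a secret seed but no acknowledgements.
The boundary case is left undecided.
So are the thresholds for seedless quantizers with short packets and for a fixed number of two or more acknowledging decoders.
The proposed quantizer needs an exact model and growing memory, and designs of bounded complexity deserve further study.

\appendices

\section{Proof of Lemma~\ref{lem:description}}
\label{app:description}

Consider case (N), and take $a'\in(h,a)$.
We use the definition of topological entropy by spanning sets.
For each $i\ge1$, it provides a length $\ell_i$ and a list of at most $Q^{\lfloor a'\ell_i\rfloor}$ orbit segments such that every orbit segment of $\ell_i$ samples in $\mathcal{X}$ stays within $1/i$ of a listed one.
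Cut $\Z_+$ into finitely many blocks of length $\ell_1$, followed by finitely many of length $\ell_2$, and so on.
For $i\ge2$, start the blocks of length $\ell_i$ only after index $i\ell_i$.
Label each block by the first listed segment that approximates the trajectory on it, using $\lfloor a'\ell_i\rfloor$ symbols, and concatenate the labels.

If $k$ lies in a block of the $i$th kind with $i\ge2$, the label of that block ends by position $a'(k+\ell_i)\le a'(1+1/i)k$.
This is at most $ak$ for all large $k$, and we then put $e_k:=1/i$.
For the remaining $k$, let $e_k$ be the diameter of $\mathcal{X}$.

In case (L), put $r_i:=T\max\{\operatorname{Re}\lambda_i,0\}/\ln Q$, so that $\sum_ir_i=h$, and let $\nu:=(a-h)/(2n)$.
A real Jordan basis $v_1,\dots,v_n$ satisfies $\|\e^{At_k}v_i\|=O(Q^{(r_i+\nu)k})$.
Rescale the coordinates of $x_0$ in this basis to $[0,1)$ and expand them in base $Q$.
Order the digits so that, for every $k$, the first $\lfloor(r_i+2\nu)k\rfloor$ digits of the coordinates $i=1,\dots,n$ precede all others.
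These are at most $ak$ digits, and they determine $x_k$ up to an error $O(Q^{-\nu k})$.

In the setting of Remark~\ref{rem:Lipschitz}, an initial error grows at most by the factor $\Lambda^k$.
The same construction thus works with the standard basis and $r_i:=LT/\ln Q$, for which $\sum_ir_i=\bar h$.
\hfill\IEEEQEDhere

\section{Proof of Lemma~\ref{lem:layers}}
\label{app:layers}

If $\varepsilon\gamma^j\ge1$, layer $j$ has at most $(\beta+2\varepsilon)\gamma^j$ symbols.
Consider such a $j$ with $j\ge j_1$.
The number of delivered packets assigned to this layer is binomial, with mean at least $(\beta+4\varepsilon)\gamma^j$ and variance at most $\gamma^j$.
By Chebyshev's inequality, it is below $(\beta+3\varepsilon)\gamma^j$ with probability at most $\varepsilon^{-2}\gamma^{-j}$.
By \eqref{eq:rank}, the layer is therefore accepted by the end of its window except with probability at most
\begin{align*}
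  \varepsilon^{-2}\gamma^{-j}+2^{-\varepsilon\gamma^j}\log_2Q.
\end{align*}
These bounds are summable, and acceptance does not depend on $x_0$.
Hence, almost surely, all layers from some $j_0$ on are accepted in time.

Let $\gamma^j\le k<\gamma^{j+1}$, where $j\ge j_0$ and $\varepsilon\gamma^j\ge a\gamma^{j_0}$.
Layers $j_0,\dots,j$ supply the symbols with $a\gamma^{j_0}<i\le a\gamma^{j+1}$, and layer $j$ also supplies all earlier ones.
Thus, $E_k=e_k$.

For the seedless version, put $Q_1:=\lfloor Q^{1/m}\rfloor\ge Q^{1/m}/2$.
Let each packet carry $m$ letters from an alphabet of size $Q_1$, one for each current window.
Let $\ell\le\gamma^j$ be the size of $\mathcal{W}_j$, and put $r:=\lceil m(\beta+4\varepsilon)\gamma^j\rceil$.
Layer $j$ is sent only if $r\le\ell$ and $\varepsilon\gamma^j\ge1$; by hypothesis, the former holds for $j\ge j_1$.

A word of length $\ell$ agrees in at least $r$ positions with at most $2^\ell Q_1^{\ell-r}$ words.
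The greedy (Gilbert) construction thus gives a code whose words are determined by any $r$ of their letters and whose size is at least
\begin{align*}
  Q_1^r2^{-\ell}\ge Q^{(\beta+4\varepsilon)\gamma^j}4^{-\gamma^j}\ge Q^{(\beta+2\varepsilon)\gamma^j}.
\end{align*}
The last step uses $Q\ge2^{1/\varepsilon}$.
We encode layer $j$ with this code and accept it when $r$ letters have arrived.
Then $j_0$ can be taken as the least $j\ge j_1$ with $\varepsilon\gamma^j\ge1$, and the argument above gives $E_k=e_k$ for $k\ge\max\{1,a/\varepsilon\}\gamma^{j_0+1}$.
\hfill\IEEEQEDhere

\section{Proof of Lemma~\ref{lem:admissible}}
\label{app:admissible}

1) Since $\rho_F>0$ and $\rho_2<\rho$, we can choose an integer $g$ and then $\sigma>0$ such that
\begin{align*}
  (\rho_FT/\rho+2/g)\rho_2+g\sigma\le\rho_FT.
\end{align*}
Put $d:=\lfloor g\rho_D/\rho\rfloor$.
Split each maximal run of $\mathcal{L}$, starting from its left end, into groups of $g$ indices and a shorter remainder.
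If $d\ge1$, cover the last $d$ instants of each group by one interval of length $(d-1)T$.
Cover every other instant of $\mathcal{L}$ by an interval of length zero.

Let $t\in[t_k,t_{k+1})$.
At most a fraction $d/g$ of the losses in $[0,k]$ are among the last $d$ of a group, and hence
\begin{align*}
  |\mathcal{A}(t)|\le T(d/g)\rho_2k\le\rho_Dt.
\end{align*}
At most $\rho_2k/g$ groups are complete by index $k$, and each uses at most $g-d+1\le g\rho_FT/\rho+2$ intervals.
Each run has fewer than $g$ further indices in $[0,k]$.
Therefore,
\begin{align*}
  N(t)\le(\rho_FT/\rho+2/g)\rho_2k+g\sigma k\le\rho_Ft.
\end{align*}

2) Consider one pattern of type $j$, and let $k\in I_i$ with $i\le j$.
For $i'\le i$ and real $s\in I_{i'}$, we have $(c/\gamma)k_i/s\le c\gamma^{j-i'}$, so that
\begin{align*}
  1-p_{j,i'}\le\max\{0,1-(c/\gamma)k_i/s\}.
\end{align*}
Integrating as in \eqref{eq:integral}, we see that the pattern destroys at most $\Psi(c/\gamma)k_i\le\rho_1k$ packets in $[0,k]$.
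There are no losses outside $[k_0,k_j)$, so the bound $\rho_1k$ holds for all $k$.
The losses form at most $JD$ runs.

Take $\rho_2\in(\rho_1,\rho)$ and $\sigma$ from part 1).
Choose the scales so large that $\sigma b_l\ge lJD$, $b_{l+1}>\gamma^Jb_l$, and $(\rho_2-\rho_1)b_{l+1}\ge\gamma^Jb_l$.
There is no loss before $b_1$.
For $b_l\le k<b_{l+1}$, the patterns before $P_l$ contribute at most $(\rho_2-\rho_1)k$ losses in $[0,k]$, and $P_l$ contributes at most $\rho_1k$.
Together, they form at most $lJD\le\sigma k$ runs.
Part 1) now applies.
\hfill\IEEEQEDhere

\section{Proof of Lemma~\ref{lem:information}}
\label{app:information}

In case (N), we use the variational principle \cite[Ths.~4.10 and 8.6]{Walters}.
For a continuous map of a compact metric space, it states that the topological entropy equals
\begin{align*}
  \sup_{\mu,z}\ \inf_{\ell\ge1}\frac1\ell\,\Ent(z(x_0),\dots,z(x_{\ell-1})).
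\end{align*}
Here, $\mu$ ranges over the invariant Borel distributions of $x_0$, and $z$ over the finite-valued Borel functions.
Choose $\mu$ and $z$ for which the infimum is at least $h'$, and put $W_j:=(z(x_k))_{k_0\le k<k_j}$.
Invariance gives \eqref{eq:W1}.

By Fano's inequality, there is $\eta>0$ such that $\Ent(z(x_k)\mid Y)\le\delta$ whenever $z(x_k)$ can be guessed from $Y$ with error probability at most $2\eta$.
By regularity of $\mu$, the level sets of $z$ contain compact subsets whose union has measure at least $1-\eta$.
Choose $\epsilon_0$ so that these subsets are more than $2\epsilon_0$ apart.
Guess $z(x_k)$ from the subset nearest to $\xi_k$.
The guess is correct if $x_k$ lies in the union and $\|x_k-\xi_k\|\le\epsilon_0$.
Under \eqref{eq:accurate}, it thus errs with probability at most $2\eta$.
Summing over $k$ gives \eqref{eq:W2}.

In case (L), let $\mu$ be uniform on $\mathcal{X}$ and $\epsilon_0:=1$.
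Let $z(x)$ be the componentwise integer part, and put $W_j:=(z(x_{k_i-1}))_{1\le i\le j}$.
Below, $C$ denotes constants that depend only on $A$, $T$, $Q$, and $\mathcal{X}$.

The spectral projection of $x_0$ onto the unstable subspace has a bounded density.
On that subspace, $\e^{At_k}$ multiplies volume by $Q^{hk}$, while the projections of the unit cubes all have the same finite volume.
Hence, each value of $z(x_k)$ has probability at most $CQ^{-hk}$.
This gives $\Ent(W_j)\ge hk_j-C$, and \eqref{eq:W1} follows for large $b_0$.

Next, $z(x_k)$ takes at most $Q^{C(k+1)}$ values.
Given $Y$ and the event $\|x_k-\xi_k\|\le1$, it takes at most $3^n$ values.
Conditioning on the indicator of this event, we find
\begin{align*}
  \Ent(W_j\mid Y)\le J(1+n\log_Q3+\eta Ck_j).
\end{align*}
This implies \eqref{eq:W2} if $\eta$ is small and $b_0$ is large.
\hfill\IEEEQEDhere

\section{Proof of Lemma~\ref{lem:key}}
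\label{app:key}

Suppose that \eqref{eq:accurate} holds for all patterns.
Draw a pattern of type $j$ uniformly, and let $S_j$ be the set of indices below $k_j$ that it does not destroy.
Let $S_0:=\{0,\dots,k_0-1\}$, and let $W_0$ be constant.
Write $X_S:=(X_k)_{k\in S}$, and define
\begin{align*}
  w_j:=\Ent(W_j),\qquad F_j:=\Ex\,\Ent(X_{S_j}\mid W_j).
\end{align*}
Here, the entropy is computed for each fixed set and then averaged over the sets.
Note that $w_0=0$, $F_0\le k_0$, and $F_J\ge0$.

Fix $j\ge1$ and a value $S$ of $S_j$.
Expanding $\Ent(X_S,W_j\mid W_{j-1})$ in two ways and using \eqref{eq:W2}, we obtain
\begin{align*}
  \Ent(X_S\mid W_{j-1})\ge w_j-w_{j-1}+\Ent(X_S\mid W_j)-\delta k_j.
\end{align*}
Averaging gives
\begin{align}
  \Ex\,\Ent(X_{S_j}\mid W_{j-1})\ge w_j-w_{j-1}+F_j-\delta k_j. \label{eq:lower}
\end{align}

To bound the left-hand side from above, let $S':=S\cap[0,k_{j-1})$.
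Form a random subset $S''$ of $S'$ as follows.
Keep $S_0$, and in each $I_i$ with $i<j$, keep $Dp_{j-1,i}$ of the $Dp_{j,i}$ selected pieces, chosen uniformly and independently across blocks.
Every index of $S'$ is kept with probability at least $1/\gamma$, because $p_{j-1,i}\ge p_{j,i}/\gamma$.
We now use the argument of Shearer's lemma \cite{Chung}.
By the chain rule, and since conditioning does not increase entropy,
\begin{align*}
  \Ent(X_{S''}\mid W_{j-1})\ge\sum_{k\in S''}\Ent(X_k\mid X_{S'\cap[0,k)},W_{j-1}).
\end{align*}
The mean of the right-hand side over $S''$ is at least $\Ent(X_{S'}\mid W_{j-1})/\gamma$.
When $S$ is distributed as $S_j$, the set $S''$ is distributed as $S_{j-1}$.
Moreover, $S\setminus S'$ has $c(k_j-k_{j-1})$ elements, since $p_{j,j}=c$.
Consequently,
\begin{align}
  \Ex\,\Ent(X_{S_j}\mid W_{j-1})\le\gamma F_{j-1}+c(k_j-k_{j-1}). \label{eq:upper}
\end{align}

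Combining \eqref{eq:lower} and \eqref{eq:upper} and dividing by $k_j=\gamma k_{j-1}$, we have
\begin{align*}
  \frac{w_j-w_{j-1}}{k_j}\le\frac{F_{j-1}}{k_{j-1}}-\frac{F_j}{k_j}+c\Bigl(1-\frac1\gamma\Bigr)+\delta.
\end{align*}
The terms $F_j/k_j$ telescope, and $\delta=1/J$, so that
\begin{align}
  \sum_{j=1}^J\frac{w_j-w_{j-1}}{k_j}\le2+Jc\Bigl(1-\frac1\gamma\Bigr). \label{eq:sum}
\end{align}
The left-hand side equals $w_J/k_J+\sum_{j=1}^{J-1}w_j(1/k_j-1/k_{j+1})$, which increases in each $w_j$.
Substituting the bounds \eqref{eq:W1} shows that it is at least $Jh'(1-1/\gamma)$.
Hence, \eqref{eq:sum} contradicts \eqref{eq:J}.
\hfill\IEEEQEDhere

\end{document}
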